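# A Short Proof of Unimodality for Maximum Likelihood Estimation With a Gaussian Model Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wiesel, Eldar, and Beck showed that maximum likelihood (ML) estimation in a linear model with a Gaussian model matrix reduces to a unimodal search over the squared norm of the unknown vector. In their setting, the matrix has a known mean and independent entries of a common variance, the noise is white, Gaussian, and independent of the matrix, and both variances are known and positive. We give a short, self-contained proof of this theorem for a mean matrix of any size and rank. The proof compares the signs of a scalar quadratic at the two points where a line crosses a sphere. It uses no duality, matrix decomposition, or derivatives.**

***Index Terms*—Hidden convexity, linear models, maximum likelihood (ML) estimation, random model matrix, unimodality.**

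## I. Introduction

In many applications of the linear model $\mathbf y=\mathbf G\mathbf x+\mathbf w$, only the statistics of the matrix $\mathbf G$ are available. The unknown vector $\mathbf x$ then affects the variance of the observations as well as their mean. As a result, the negative log-likelihood is nonconvex even when $\mathbf G$ and $\mathbf w$ are Gaussian.

Wiesel, Eldar, and Beck [1] proved that the problem remains tractable when the entries of $\mathbf G$ are independent with a common variance. Minimizing over each sphere $\|\mathbf x\|^2=t$ leaves a unimodal function of $t$. Their proof combines strong duality for norm-constrained least squares (LS) with a second derivative test. Further algorithms and performance bounds appeared in [2]. More recently, Guo, Zhu, Jiang, and Qu [3] transformed the maximum likelihood (ML) problem into a convex program, by a singular value decomposition (SVD) and several changes of variables.

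Both [1] and [3] rely on the hidden convexity of quadratic problems, which has a long history [4]–[6]. One way to study this convexity is to restrict a pair of quadratic functions to a line, as done by Flores-Bazán and Opazo [7] and by Nguyen [8].

In this letter, we use a single line to prove the whole of [1, Theorem 1]. The line joins the constrained LS solutions on two spheres. It crosses each intermediate sphere twice, and one of the two crossings always gives the bound needed for unimodality. The ingredients are the extreme and intermediate value theorems, the factorization of a quadratic with two known roots, and the strict concavity of the logarithm.

Section II presents the model and the theorem, and Section III compares the proof with earlier ones. Section IV gives an example in which the second derivative test does not apply. Section V concludes, and the Appendix contains the complete proof.

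Throughout, vectors and matrices are real and are set in boldface lowercase and uppercase, respectively. We write $(\cdot)^T$ for the transpose, $\|\cdot\|$ for the Euclidean norm, and $\mathbf I$ for the identity matrix.

## II. ML Estimation

Let $\mathbf x\in\mathbb R^K$ be deterministic and unknown, and suppose that we observe

$$\mathbf y=\mathbf G\mathbf x+\mathbf w. \tag{1}$$

The $N\times K$ matrix $\mathbf G$ has mean $\mathbf H$ and independent Gaussian entries of variance $\sigma_h^2>0$. The noise $\mathbf w$ is independent of $\mathbf G$ and is Gaussian with zero mean and covariance $\sigma_w^2\mathbf I$, where $\sigma_w^2>0$. The quantities $\mathbf H$, $\sigma_h^2$, and $\sigma_w^2$ are known. Put

$$s(t)=\sigma_h^2t+\sigma_w^2. \tag{2}$$

Then $\mathbf y$ is Gaussian with mean $\mathbf H\mathbf x$ and covariance $s(\|\mathbf x\|^2)\mathbf I$, so the ML estimates are the minimizers of

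$$L(\mathbf x)=\frac{\|\mathbf y-\mathbf H\mathbf x\|^2}{s(\|\mathbf x\|^2)}+N\log s(\|\mathbf x\|^2). \tag{3}$$

The following is [1, Theorem 1], with unimodality spelled out in its strict sense.

*Theorem 1:* Let $\mathbf H$ and $\mathbf y$ be arbitrary, and let $\sigma_h^2,\sigma_w^2>0$. For $t\ge0$, define

$$f(t)=\min_{\mathbf x:\|\mathbf x\|^2=t}\|\mathbf y-\mathbf H\mathbf x\|^2 \tag{4}$$

and

$$r(t)=\frac{f(t)}{s(t)}+N\log s(t). \tag{5}$$

Then $r$ has a unique minimizer $t^*\ge0$, is strictly decreasing on $[0,t^*]$, and is strictly increasing on $[t^*,\infty)$. The ML estimates in model (1) are exactly the solutions of (4) with $t=t^*$.

*Proof:* The argument is given in the Appendix. □

The substance of the theorem is the shape of $r$, which allows a line-search to locate $t^*$. On the way, the proof shows that $f$ is convex and that $r$ is a strictly convex function of the precision $z=1/s(t)$; see (10) and (11). The first fact appears in [1], and the second can also be deduced from [3].

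## III. Comparison to Earlier Proofs

We now describe what the earlier arguments require and which of their ideas we use.

### A. Comparison to the Duality Proof

The proof in [1] has two stages. It first quotes strong duality for the nonconvex problem (4), which expresses $f$ as a maximum of affine functions and so makes it convex. It then computes $r'$ and $r''$ and checks that $r''>0$ wherever $r'=0$.

We keep the plan of proving the convexity of $f$ first. However, the duality theorem, which carries the main difficulty in [1], is replaced by the single identity (9). The derivative calculation is replaced by the strict convexity of $a+bz-N\log z$. This also removes the implicit assumption that $f$ is twice differentiable, which can fail (Section IV).

### B. Comparison to the Convex Reformulation

The derivation in [3, Sec. 3] diagonalizes $\mathbf H$, rescales the unknown vector, determines the optimal sign of each coordinate, and takes the squared coordinates as new variables. The last two steps are in the spirit of [4]. In our notation, the result is

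$$\begin{aligned}\min_{\mathbf v\ge\mathbf 0,\;z>0}\quad&\|\mathbf y\|^2z+\sum_{j=1}^{R}\left(\lambda_j^2v_j-2\lambda_j|\tilde y_j|\sqrt{v_jz}\right)-N\log z\\ \text{s.t.}\quad&\sigma_h^2\sum_{j=1}^Kv_j+\sigma_w^2z=1\end{aligned} \tag{6}$$

where $\lambda_1,\ldots,\lambda_R$ are the nonzero singular values of $\mathbf H$, and $\tilde y_j$ are the coordinates of $\mathbf y$ along the corresponding left singular vectors. The objective is then shown to be jointly convex. To reach Theorem 1, one still minimizes over $\mathbf v$ and uses the fact that partial minimization preserves convexity.

Our proof shares the variable $z$ with (6). It dispenses with the SVD, the changes of the vector variable, and the convexity of a program in $K+1$ variables. Those steps have an additional purpose in [3], where they lead to a fast algorithm.

### C. Comparison to Joint Range Theorems

For $K\ge2$, the convexity of $f$ also follows from a theorem of Polyak [6, Theorem 2.2], which implies that the range of $\mathbf x\mapsto(\|\mathbf x\|^2,\|\mathbf y-\mathbf H\mathbf x\|^2)$ is convex. This again leaves the difficulty to a quoted result.

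The arguments closest to ours are [7, Lemma 4.2] and [8, Lemma 3.1 and Theorem 3.2], which concern general pairs of quadratic functions. They classify the image of a line as a point, a ray, a line, or a parabola, and examine these cases after adding a ray or a cone. The convexity of $f$ can be deduced from the first of these results.

Thus, the restriction to a line is not new. A scalar quadratic with roots $0$ and $1$ also occurs in both papers, and moving both ways along a line to reach a quadric is a familiar device (see, e.g., [9]). Our simplification is to subtract the chord of $f$ at the outset and compare signs at the two crossings. The image of the line then never has to be described, and there are no degenerate cases to separate.

## IV. Example

The following instance shows why it is useful to avoid derivatives. Take $N=K=2$, $\sigma_h^2=\sigma_w^2=1$, $\mathbf H=\operatorname{diag}(1,0)$, and $\mathbf y=(1,2)^T$. Then $\|\mathbf y-\mathbf H\mathbf x\|^2=4+(1-x_1)^2$, and on the sphere $\|\mathbf x\|^2=t$ the coordinate $x_1$ ranges over $[-\sqrt t,\sqrt t]$. Hence

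$$r(t)=\frac{4+\left(\max\{1-\sqrt t,\,0\}\right)^2}{1+t}+2\log(1+t). \tag{7}$$

The lower bound $4/(1+t)+2\log(1+t)$ is smallest at $t=1$, where it equals $r$. Therefore $t^*=1$, and the ML estimate is $(1,0)^T$.

At this point $r'(1)=0$, but the left and right second derivatives are $3/4$ and $1/2$. The test in [1] thus needs an additional argument at the minimizer itself. The proof in the Appendix applies as written.

## V. Conclusion

We gave an elementary proof that ML estimation in model (1) reduces to a strictly unimodal line-search, for any mean matrix and any positive variances. The convexity behind this result is already visible on the line through two constrained LS solutions. Duality and the SVD remain useful for computing the estimate, but the theorem does not depend on them.

## Appendix

This Appendix proves Theorem 1. The minimum in (4) is attained by compactness, and we let $\mathbf x(t)$ be any solution. By (3)–(5), $r(t)$ is the minimum of $L$ on the sphere $\|\mathbf x\|^2=t$. Since $L$ is continuous and tends to infinity with $\|\mathbf x\|$, it has a minimizer. Hence so does $r$, and the minimizers of $L$ are exactly the solutions of (4) at the minimizers of $r$.

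To determine the shape of $r$, fix $0\le t_0<t<t_1$. As $s(t_0)\ne s(t_1)$, we can choose real numbers $a$ and $b$ with

$$f(t_i)=a\,s(t_i)+b,\qquad i=0,1. \tag{8}$$

On the line $\mathbf u(\tau)=(1-\tau)\mathbf x(t_0)+\tau\mathbf x(t_1)$, $\tau\in\mathbb R$, we have

$$\|\mathbf y-\mathbf H\mathbf u(\tau)\|^2-a\,s(\|\mathbf u(\tau)\|^2)-b=c\,\tau(\tau-1) \tag{9}$$

for some constant $c$, because the left side is a polynomial in $\tau$ of degree at most two that vanishes at $0$ and $1$.

The point $\mathbf u(0)$ lies strictly inside the sphere $\|\mathbf x\|^2=t$, while $\mathbf u(\tau)$ lies outside it for $\tau=1$ and as $\tau\to-\infty$. The line therefore crosses this sphere at some $\tau\in(0,1)$ and at some $\tau<0$. The factor $\tau(\tau-1)$ has opposite signs at these two crossings, so (9) is nonpositive at one of them. That crossing is feasible in (4), and consequently

$$f(t)\le a\,s(t)+b. \tag{10}$$

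Now put $z=1/s(t)$ and $z_i=1/s(t_i)$, so that $z=(1-\theta)z_0+\theta z_1$ for some $\theta\in(0,1)$. The function $g(z)=a+bz-N\log z$ is strictly convex. By (8), $r(t_i)=g(z_i)$, and by (10), $r(t)\le g(z)$. Thus

$$r(t)<(1-\theta)\,r(t_0)+\theta\,r(t_1)\le\max\{r(t_0),r(t_1)\}. \tag{11}$$

Inequality (11) rules out two distinct minimizers, so the minimizer $t^*$ is unique. Taking $t_0=t^*$ gives $r(t^*)<r(t)<r(t_1)$ whenever $t^*<t<t_1$. Taking $t_1=t^*$ gives $r(t_0)>r(t)>r(t^*)$ whenever $0\le t_0<t<t^*$. □
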